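# A Short Proof of the Load–Memory Trade-off of Coded Data Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded data shuffling, a master redistributes $N$ files among $K$ workers over a broadcast link, with the help of uncoded data in the workers' caches. Elmahdy and Mohajer determined the optimal load for every file transition graph when $N=K$, and the optimal worst-case load when $N\ge K$. We give a short, self-contained proof of both results, including the cache update and non-integer cache sizes. Achievability rests on one description of their code: the sub-message for a set of workers is the XOR of all missing subfiles that each of these workers either stores or requests. Every missing subfile can then be read from a single sub-message, and one parity count accounts for all the sub-messages that need not be sent. The converse follows a single bit under a random relabeling of the workers. The general setting needs no matching theorem.

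## I. Introduction

Distributed learning algorithms commonly reassign the training data to the workers between passes. This improves the trained model, but moves most of the data-set across the network each time. Lee et al. [2] showed that coding reduces this cost: when workers use spare memory to keep some of each other's data, one broadcast can serve several of them.

Elmahdy and Mohajer [1] found the exact trade-off between memory and communication for uncoded caches. Their answer is a simple ratio of binomial coefficients. Its proof uses eight lemmas and three propositions, established over seven appendices. This paper derives the same answer from four lemmas, each proved in a few lines.

### A. Related Works

*1) Data shuffling.* Attia and Tandon [3] proved the worst-case lower bound through a linear program, and met it for the normalized cache sizes $1$, $K-2$ and $K-1$. Elmahdy and Mohajer [1] met it for all cache sizes and, for $N=K$, found the dependence on the shuffle. We know of no other proof of their results for general parameters.

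Wan et al. [4] studied shuffling without a master. We use their labeling of a subfile by the full set of workers that store it. Our sub-messages are sums of multicast messages of the kind used there, which go back to Maddah-Ali and Niesen [6]. Krishnan, Natarajan and Lalitha [5] shortened the converse of [4], and noted that their bound is not tight when a master is present [5, Remark 3].

*2) Coded caching and index coding.* Yu, Maddah-Ali and Avestimehr [7, Lemma 1] removed redundant caching messages by choosing leaders and showing that each subfile occurs an even number of times in a suitable sum. Our Lemma 2 follows this idea.

Our converse adapts the standard one for uncoded caching [7], [9], which combines the acyclic bound of index coding [8] with symmetrization and convexity. A compact version of that argument, with the analogue of our Lemma 4, appears in [10].

### B. Main Contributions

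The theorems, the placement and the code for $N=K$ are those of [1]. The contribution is the proof.

- **Decoding.** The proof in [1] has three decoding procedures, based on interference suppression, successive cancellation and alignment. Each is verified by expanding nested sums. Here all workers use one rule, which follows from a set inclusion (Lemma 1).
- **Redundancy.** The ignored worker and the saving due to cycles take two separate computations in [1, Appendices B and C]. Here both follow from the fact that one product is even (Lemma 2).
- **Converse.** One probability and Jensen's inequality replace the inclusion–exclusion inequalities, multipliers and induction of [1, Appendix F].
- **General setting.** Lemmas 1 and 2 do not require the shuffle to be a permutation of the workers. The files can therefore be grouped by requester alone, and the decomposition by Hall's theorem in [1, Appendix G] is not needed.

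No result from the cited papers is assumed.

### C. Paper Outline

Section II gives the model, the results and an example. Section III describes the placement. Sections IV and V prove achievability and the converse for $N=K$, in a form that Section VI applies directly to $N\ge K$. Section VII concludes, and the appendices prove the four lemmas.

## II. Problem Formulation and Main Results

### A. Formulation of Data Shuffling Problem

The workers are indexed by $[K]=\{1,\dots,K\}$. The master holds $N$ files, where $K$ divides $N$. Each file has $\ell$ bits, and all bits are independent and uniform.

Worker $i$ processes a set $u(i)$ of files in the current iteration and a set $d(i)$ in the next. Each of $u$ and $d$ partitions the files into $K$ sets of size $N/K$. We call $i$ the *owner* of the files in $u(i)$ and the *requester* of those in $d(i)$.

Each worker caches at most $S\ell$ bits of the data-set without coding, including all the files it owns. The positions of these bits are chosen without knowledge of $d$. The normalized cache size is $\widehat S=SK/N\in[1,K]$.

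Once $d$ is revealed, the master broadcasts a message $\mathcal X$ of $R(d)\,\ell$ bits, where $R(d)$ is the *load*. From $\mathcal X$ and its cache, each worker must recover its requested files and form its cache for the next iteration.

As usual, we assume that files can be split in the required proportions. Otherwise, $O(1)$ leftover bits per file can be stored only at the owner and sent uncoded, at an extra load of $O(1/\ell)$.

### B. File Transition Graph

The *file transition graph* $\mathcal G$ has vertex set $[K]$ and one edge per file, directed from its owner to its requester. When $N=K$, it is a disjoint union of cycles, a loop counting as a cycle.

Fix $u$, and let $\mathcal D_{\mathcal G}$ be the set of assignments $d$ whose graph is isomorphic to $\mathcal G$. As in [1], the load of the graph is

$$
R(\mathcal G)=\frac1{|\mathcal D_{\mathcal G}|}\sum_{d\in\mathcal D_{\mathcal G}}R(d).
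$$

### C. Main Results

For $\gamma,s\in[K]$, define

$$
\rho_\gamma(s)=\frac{\binom{K-1}{s}-\binom{\gamma-1}{s}}{\binom{K-1}{s-1}},\tag{1}
$$

where $\binom nk=0$ for $n<k$. In particular, $\rho_\gamma(s)\le\rho_1(s)=(K-s)/s$.

Extend $\rho_\gamma$ to $[1,K]$ by linear interpolation. Lemma 4 shows that the extension is convex, so it is the lower convex envelope of the values (1).

**Theorem 1.** *Let $N=K$ and $1\le S\le K$. There is a scheme with uncoded caches that, in every iteration, performs every shuffle with load at most $\rho_\gamma(S)$, where $\gamma$ is the number of cycles of its file transition graph.*

**Theorem 2.** *Let $N=K$ and $1\le S\le K$. If $\mathcal G$ has $\gamma$ cycles, then every scheme with uncoded caches has $R(\mathcal G)\ge\rho_\gamma(S)$.*

**Corollary 1.** *For $N=K$, the optimal load of a graph with $\gamma$ cycles is $\rho_\gamma(S)$, and one placement attains it for all graphs simultaneously.*

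**Theorem 3.** *For every multiple $N$ of $K$ and every $1\le\widehat S\le K$, the optimal worst-case load with uncoded caches is $\frac NK\rho_1(\widehat S)$. For integer $\widehat S$, this equals $\frac NK\cdot\frac{K-\widehat S}{\widehat S}$.*

These statements cover Theorems 1–5 and Corollary 1 of [1].

*Remark 1.* Here, as in the proof of [1, Theorem 3], the lower bound concerns the average $R(\mathcal G)$. It cannot hold for every placement and every individual $d$, because for $S\ge2$ each worker might already store the file it requests.

### D. Illustrative Example

**Example 1.** Let $N=K=5$ and $S=2$. Workers $1,\dots,5$ own the files $A,\dots,E$. Workers 1 and 2 exchange files, workers 4 and 5 exchange files, and worker 3 keeps $C$. Thus $\gamma=3$.

Each file is cut into four subfiles, indexed by the two workers that store them. For instance, $A=(A_{12},A_{13},A_{14},A_{15})$. Put

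$$
a_j=A_{1j}\oplus B_{2j}\quad(j=3,4,5),\qquad e_j=D_{j4}\oplus E_{j5}\quad(j=1,2,3).
$$

The master sends

$$
X_{12}=a_3\oplus a_4\oplus a_5,\quad X_{13}=a_3,\quad X_{14}=a_4\oplus e_1,\quad X_{24}=a_4\oplus e_2,\quad X_{34}=e_3 .
$$

Every worker then computes $X_{23}=X_{13}$. It also computes each $X_{i5}$ as the XOR of the other three sub-messages whose index contains $i$. This gives $X_{15}=a_5\oplus e_1$, $X_{25}=a_5\oplus e_2$ and $X_{35}=e_3$.

After canceling cached terms, worker 1 reads $B_{2j}$ from $X_{1j}$, and worker 2 reads $A_{1j}$ from $X_{2j}$. Likewise, worker 4 reads $E_{j5}$ from $X_{j4}$, and worker 5 reads $D_{j4}$ from $X_{j5}$. The load is $5/4=\rho_3(2)$. ◆

## III. Cache Placement

Let $\widehat S=s$ be an integer. Split each file $F$ into $\binom{K-1}{s-1}$ equal subfiles $F_\Gamma$, one for each $s$-set $\Gamma\subseteq[K]$ that contains the owner of $F$. Store $F_\Gamma$ at exactly the workers in $\Gamma$.

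Each owner then stores its files in full. Every bit is stored $s$ times, and the caches have equal size by symmetry. Each cache therefore holds $sN/K=S$ files' worth of data.

## IV. Coded Shuffling for the Canonical Setting $(N=K)$

Call a set of files a *round* if no two of them have the same requester. Its *components* are the connected components of the graph on $[K]$ formed by the edges of these files. Directions are ignored, and isolated vertices count as components.

We show that **a round with $\gamma$ components can be delivered with load $\rho_\gamma(s)$**. When $N=K$, the whole data-set is one round and its components are the cycles.

### A. Encoding

Let $F$ be a file of the round, with requester $r$. A subfile $F_\Gamma$ is *missing* if $r\notin\Gamma$, and its *audience* is then $\Gamma\cup\{r\}$. An audience has $s+1$ members. It includes the owner and the requester of the file, and these are two different workers.

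For every $s$-set $\Delta\subseteq[K]$, define the sub-message

$$
X_\Delta=\text{the XOR of all missing subfiles whose audience contains }\Delta.\tag{2}
$$

Choose one *leader* in each of the $\gamma-1$ components that do not contain worker $K$, and let $L$ be the set of leaders. The master broadcasts

$$
\mathcal X=\bigl(X_\Delta:\ \Delta\subseteq[K-1],\ \Delta\not\subseteq L\bigr).\tag{3}
$$

There are $\binom{K-1}{s}-\binom{\gamma-1}{s}$ such sub-messages, each the size of a subfile. The load is therefore $\rho_\gamma(s)$.

### B. Decoding

The first lemma shows that the full family (2) serves every worker.

**Lemma 1.** *A missing subfile with owner $o$, requester $r$ and audience $T$ is the only term of $X_{T\setminus\{o\}}$ that $r$ does not cache.*

The proof is in Appendix A. The second lemma supplies the sub-messages left out of (3). A *transversal* of disjoint sets $P_1,\dots,P_s$ is a set consisting of one element from each.

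**Lemma 2.** *Let $P_1,\dots,P_s$ be disjoint sets of workers. Suppose that (a) they cover $[K]$, or (b) each of them is a component. Then the XOR of $X_\Delta$ over all their transversals $\Delta$ is zero.*

The proof is in Appendix B. Each worker now takes three steps.

1. For $\Delta\subseteq L$, apply (b) to the components of the members of $\Delta$. Every transversal other than $\Delta$ avoids $K$ and contains a non-leader, so its sub-message was sent. This gives $X_\Delta$. All sub-messages whose index avoids $K$ are now known.
2. For $\Delta\ni K$, apply (a) to the $s-1$ singletons of $\Delta\setminus\{K\}$ and the set of all remaining workers. Every transversal other than $\Delta$ avoids $K$. This gives $X_\Delta$.
3. Recover each requested missing subfile by Lemma 1.

### C. Cache Updating and Subfile Relabeling

Let $F$ have owner $o$ and requester $r\ne o$. After decoding, $r$ keeps the subfiles of $F$ that it was missing, and $o$ deletes those same subfiles. Files with $r=o$ are left alone.

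The set of workers storing $F_\Gamma$ is now the image of $\Gamma$ under the transposition of $o$ and $r$. Take this set as the new label. The transposition maps the $s$-sets containing $o$ bijectively onto those containing $r$. Hence the caches again have the form of Section III, with $r$ as the owner of $F$.

### D. Proof of Theorem 1

For integer $S$, deliver the data-set as one round and update the caches.

For non-integer cache sizes, write $\widehat S=\alpha s+(1-\alpha)(s+1)$ with $s$ an integer and $0<\alpha<1$. Run the scheme with parameter $s$ on a fraction $\alpha$ of every file, and with parameter $s+1$ on the rest. Memory and load both interpolate linearly, so a round with $\gamma$ components costs $\rho_\gamma(\widehat S)$. ∎

## V. Converse Proof for the Canonical Setting $(N=K)$

Fix any scheme with uncoded caches. We allow any multiple $N$ of $K$, since the argument is the same. The first ingredient is the acyclic bound.

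**Lemma 3.** *Fix an assignment $d$ and distinct workers $w_1,\dots,w_n$. Let $U_m$ be the set of bits requested by $w_m$ and cached by none of $w_1,\dots,w_m$. Then $R(d)\,\ell\ge\sum_{m=1}^n|U_m|$.*

The second ingredient is another expression for (1).

**Lemma 4.** *For $\gamma,h\in[K]$,*

$$
\rho_\gamma(h)=\sum_{m=1}^{K-\gamma}\frac{\binom{K-h}{m}}{\binom{K-1}{m}}.\tag{4}
$$

*Moreover, $\rho_\gamma$ is convex and non-increasing on $[1,K]$.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 2.* For a permutation $\sigma$ of $[K]$, let $d_\sigma$ be the assignment $d_\sigma(i)=u(\sigma(i))$. Fix $\sigma$ with $\gamma$ cycles.

List the cycles one after another, each in the order $a,\sigma(a),\sigma^2(a),\dots$, and delete the last entry of each. Call the remaining entries $v_1,\dots,v_{K-\gamma}$. Then $\sigma(v_m)\notin\{v_1,\dots,v_m\}$, because $\sigma(v_m)$ came directly after $v_m$ in the full list.

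Let $\pi$ be a uniformly random permutation of $[K]$. Apply Lemma 3 to the assignment $d_\tau$, where $\tau=\pi\sigma\pi^{-1}$, and to the workers $w_m=\pi(v_m)$. Since $\tau(w_m)=\pi(\sigma(v_m))$, the tuple

$$
(\tau(w_m),w_1,\dots,w_m)
$$

is uniform over all tuples of $m+1$ distinct workers.

The caches do not depend on $\pi$. Consider a bit $b$ cached by $h_b\ge1$ workers, its owner included. It lies in $U_m$ exactly when the first entry of the tuple is its owner and the other $m$ entries are among the $K-h_b$ workers that do not cache it. Hence

$$
\Pr[b\in U_m]=\frac1K\cdot\frac{\binom{K-h_b}{m}}{\binom{K-1}{m}} .
$$

Sum over $m$ and over all $N\ell$ bits. Lemmas 3 and 4, Jensen's inequality, and the memory constraint $\sum_b h_b\le KS\ell$ give

$$
\mathbb E\,R(d_\tau)\ \ge\ \frac1{K\ell}\sum_b\rho_\gamma(h_b)\ \ge\ \frac NK\,\rho_\gamma\!\Bigl(\frac1{N\ell}\sum_b h_b\Bigr)\ \ge\ \frac NK\,\rho_\gamma(\widehat S).\tag{5}
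$$

When $N=K$, every assignment has the form $d_\sigma$, and two assignments have isomorphic graphs exactly when their permutations are conjugate. Choose $\sigma$ with graph $\mathcal G$. As $\tau$ is uniform on the conjugacy class of $\sigma$, the left side of (5) is $R(\mathcal G)$. The right side is $\rho_\gamma(S)$. ∎

## VI. Coded Shuffling for the General Setting $(N\ge K)$

*Proof of Theorem 3.* For each worker, number its requested files $1,\dots,N/K$ in any order. The files that receive the same number form a round. By Section IV, each of these $N/K$ rounds can be delivered with load at most $\rho_1(\widehat S)$, and the cache update restores the placement. Every shuffle thus costs at most $\frac NK\rho_1(\widehat S)$.

Conversely, apply (5) with $\sigma$ a single cycle. It shows that every scheme with uncoded caches has an assignment of load at least $\frac NK\rho_1(\widehat S)$. ∎

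*Remark 2.* Any partition of the files into rounds, with $\gamma_1,\gamma_2,\dots$ components, achieves the load $\sum_j\rho_{\gamma_j}(\widehat S)$. This includes the graph-based bound of [1, Corollary 2], where every worker owns one file and requests one file in each round.

## VII. Conclusion

The optimal shuffling code is easy to analyze once its sub-messages are defined through audiences, for all sets of $\widehat S$ workers alike. Decoding becomes a set inclusion, and the number of transmissions comes from a parity count. A per-bit average gives the matching lower bound. Like [1], this paper does not treat coded caches, and does not determine the optimal load of an arbitrary file transition graph when $N>K$.

## Appendix A: Proof of Lemma 1

Let $F_\Gamma$ be the subfile, and put $\Delta=T\setminus\{o\}$. Then $F_\Gamma$ is a term of $X_\Delta$, and $r\in\Delta$.

Take any term of $X_\Delta$ that $r$ does not cache. Its audience contains $r$, so $r$ is its requester. It is therefore a subfile of $F$, the only file of the round that $r$ requests. Its audience then contains $o$ as well as $\Delta$, and so equals $T$. Its label is thus $T\setminus\{r\}=\Gamma$. ∎

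## Appendix B: Proof of Lemma 2

A missing subfile with audience $T$ occurs in the XOR once for each transversal contained in $T$, that is,

$$
\prod_{i=1}^s|T\cap P_i|
$$

times. We show that this product is even, and may assume that no factor is zero. Since $|T|=s+1$, every factor is then $1$ or $2$, and at most one member of $T$ lies outside $\bigcup_iP_i$.

In case (a), the factors sum to $s+1$, so one of them is $2$.

In case (b), the owner and the requester are two different members of $T$, so one of them lies in some $P_i$. They are joined by an edge, so both lie in $P_i$, and that factor is $2$. ∎

## Appendix C: Proof of Lemma 3

The sets $U_m$ are disjoint, because each bit has one requester. Let $V$ consist of all other bits. By definition, $w_m$ caches no bit of $U_m,\dots,U_n$, so its cache is contained in $V\cup U_1\cup\dots\cup U_{m-1}$.

Given $\mathcal X$ and the values of the bits in $V$, we can therefore run the decoders of $w_1,\dots,w_n$ in turn and recover $U_1,\dots,U_n$. As the bits are independent and uniform,

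$$
\sum_m|U_m|=H(U_1,\dots,U_n\mid V)\le H(\mathcal X)\le R(d)\,\ell.\qquad∎
$$

## Appendix D: Proof of Lemma 4

We have

$$
\frac{\binom{K-h}{m}}{\binom{K-1}{m}}=\frac{\binom{K-1-m}{h-1}}{\binom{K-1}{h-1}},
$$

since both sides are the probability that independent uniform subsets of $[K-1]$, of sizes $m$ and $h-1$, are disjoint. By Pascal's rule, the numerator on the right is $\binom{K-m}{h}-\binom{K-1-m}{h}$. Its sum over $1\le m\le K-\gamma$ telescopes to $\binom{K-1}{h}-\binom{\gamma-1}{h}$, which proves (4).

For $1\le h<K$, the difference

$$
\binom{K-h}{m}-\binom{K-h-1}{m}=\binom{K-h-1}{m-1}
$$

is nonnegative and non-increasing in $h$. Each term of (4) is thus a convex, non-increasing sequence in $h$. The same holds for their sum and for its linear interpolation. ∎
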